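\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\Gamma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Best responses in chemical reaction games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duong, Dang-Ha, Tang and Tran attached to each detailed balanced mass action network a generalized potential game whose players are the species. We ask for which stoichiometric matrices best-response dynamics finds the chemical equilibrium, whatever the rate constants and catalysts. We answer this for networks without conservation laws and orders of play with bounded waiting times. Convergence is guaranteed exactly when each connected component of the matrix is, up to scaling and repetition of rows and columns, the incidence matrix of a signed graph or its transpose. Otherwise suitable catalysed reactions, possibly of high order, create an attracting cycle. With or without conservation laws, the same condition is necessary and sufficient for the uncatalysed rate equation to be nonexpansive in a norm independent of the rate constants.
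\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a potential game in the sense of Monderer and Shapley \cite{MS}, one function decreases both along gradient play and whenever a single player improves her strategy. The second property rules out cycles of strict best responses, and it is the one retained by the ordinal and best-response potentials of \cite{MS,Voo}. Duong, Dang-Ha, Tang and Tran \cite{DDTT} retained the first. They call a game generalized potential if its gradient play is a generalized gradient flow. Their main examples, based on the gradient structure of Mielke \cite{Mie}, come from detailed balanced reaction networks: each species chooses its concentration, gradient play is the rate equation, and the potential is the relative entropy.

Our aim is to decide when best responses find the equilibrium of these games. The equilibrium and the entropy do not change when a reaction is accelerated or catalysed, so we look for a condition on the stoichiometric matrix alone. Detailed balance is a strong form of reciprocity between the players, and cycling in network games is usually traced to a lack of reciprocity, see e.g.\ \cite{BKS}. It turns out, however, that only two families of matrices are safe.

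Like the asynchronous iterations of \cite{CM}, the problem leads to a semigroup of projections. The adjoint projections are familiar in reaction network theory. Blanchini and Giordano \cite{BG} iterate them to search for polyhedral Lyapunov functions, and related criteria, algorithms and sufficient conditions for stability or contraction under arbitrary kinetics appear in \cite{AA,AAS,Duv}. Our two families are also known there as well-behaved examples: up to signs, they are the compartmental systems \cite{MKO} and the networks in which each species takes part in at most two reactions \cite{ADS,AA}. We prove that, for reversible networks, there are no others. We know of no earlier proof of this, nor of earlier work on best responses in the games of \cite{DDTT}.

\medskip
The paper makes three contributions:
\begin{enumerate}
\item we list all matrices whose projection semigroup is bounded, and call them \emph{tame};
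\item we show that tameness characterizes both a uniform bound on the affinities under best responses and nonexpansiveness of the uncatalysed rate equation in a fixed norm;
\item when there are no conservation laws, we prove a dichotomy: for a tame matrix, best responses with bounded waiting times converge geometrically in every game, while for any other matrix some game has an attracting cycle.
\end{enumerate}
The cycles are produced by autocatalytic reactions of high order, and the periodic order of play depends on the matrix.

\medskip
\textbf{Outline.} Section \ref{sec:games} describes the games and states the main theorem. Section \ref{sec:class} classifies the bounded semigroups, and Section \ref{sec:dyn} draws the consequences for the dynamics. Examples and open questions follow in Sections \ref{sec:ex} and \ref{sec:out}. The catalysts are constructed in Appendix \ref{app}.

\section{Reaction games and averaging moves}\label{sec:games}

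Let $\G$ be an integer $n\times R$ matrix without zero rows or columns. Denote its rows by $g_i$ and its columns by $\gamma_r$, and write $r\sim i$ if $\G_{ir}\neq0$. Two distinct species are \emph{neighbours} if they share such an $r$.

Consider finitely many reversible mass action reactions $\alpha\rightleftharpoons\beta$, with $\alpha,\beta\in\mathbb N_0^n$, whose vectors $\alpha-\beta$ are exactly the $\gamma_r$. Several reactions may have the same vector; they then differ by catalysts. Assume detailed balance at some $w_\infty\in(0,\infty)^n$, and put
\[
\mu=\log(w/w_\infty),\qquad \phi=\G^T\mu .
\]
We call $\phi$ the vector of \emph{affinities}. It lies in the row space $W$ of $\G$, and the positive equilibria are given by $\phi=0$. The rate equation is $\dot w=-\xi$, where
\begin{equation}\label{eq:xi}
\xi=\sum_{r=1}^R c_r(\mu)\,(e^{\phi_r}-1)\,\gamma_r .
\end{equation}
Here $c_r$ is a positive combination of the functions $e^{\beta\cdot\mu}$, over the reactions with vector $\gamma_r$. Conversely, all finite positive combinations with sufficiently large integer exponents occur.

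As in \cite{DDTT}, player $i$ chooses $w_i>0$ and has the loss $\ell_i=\int_0^{w_i}\xi_i\,dw_i$. We call this a \emph{reaction game with stoichiometry $\G$}. In a \emph{best-response sequence}, one player at each step moves to a global minimizer of her loss. The sequence is \emph{regular} if, for some $T$, every player moves in any $T$ consecutive steps.

For $r\sim i$, the \emph{target} $\tau_{ir}=\mu_i-\phi_r/\G_{ir}$ is the value of $\mu_i$ which equilibrates reaction $r$. It does not depend on $\mu_i$. Moving to it acts on $W$ as the projection
\[
P_{ir}\phi=\phi-\frac{\phi_r}{\G_{ir}}\,g_i .
\]

\begin{definition}
An \emph{averaging move} of player $i$ replaces $\mu_i$ by $\sum_{r\sim i}\theta_r\tau_{ir}$, where $\theta_r>0$ and $\sum\theta_r=1$. It acts on $W$ as $\sum\theta_rP_{ir}$. The move is \emph{free} if the targets of $i$ are not all equal. A \emph{path} is a finite sequence of averaging moves.
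\end{definition}

A free move may land anywhere strictly between the extreme targets. The weights $\theta_r=\G_{ir}^2/|g_i|^2$ give the orthogonal projection $O_i$ of $W$ along $g_i$. We will use that powers of a product of orthogonal projections converge to the orthogonal projection onto the intersection of their ranges \cite{Hal}.

\begin{lemma}\label{lem:avg}
Best responses exist, and each is an averaging move whose weights are positive continuous functions of the new state.
\end{lemma}

\begin{proof}
By \eqref{eq:xi},
\[
\xi_i=\sum_{r\sim i}c_r\,\G_{ir}^2\,\frac{e^{\phi_r}-1}{\phi_r}\,(\mu_i-\tau_{ir}).
\]
Thus $\ell_i$ decreases below the smallest target and increases above the largest. A minimizer therefore exists, and $\xi_i=0$ there.
\end{proof}

The static theory is the same for all $\G$. The next proof follows Neyman's argument for concave potential games \cite{Ney}.

\begin{proposition}\label{prop:CE}
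The Nash equilibria of a reaction game are its positive chemical equilibria. Every correlated equilibrium with compact support in $(0,\infty)^n$ is supported on them.
\end{proposition}

\begin{proof}
If $\phi=0$, all targets of $i$ equal $\mu_i$, so $\mu_i$ is her best response. In a correlated equilibrium, the deviation $w_i\mapsto w_i-t\mu_i$ with $t\downarrow0$ gives $\mathbb E[\mu_i\xi_i]\le0$. Summing over $i$ yields $\mathbb E\sum_rc_r\phi_r(e^{\phi_r}-1)\le0$, so $\phi=0$ almost surely. Nash equilibria are a special case.
\end{proof}

The \emph{graph} of a matrix is the bipartite graph joining row $i$ to column $r$ when $r\sim i$. A matrix is \emph{reduced} if no two rows and no two columns are proportional. We reduce $\G$ by keeping one row and one column from each proportionality class.

\begin{definition}
The matrix $\G$ is \emph{tame} if each connected component of its reduction can be turned, by multiplying rows and columns by nonzero numbers, into a $\{0,\pm1\}$-matrix with
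\begin{enumerate}[(I)]
\item at most two nonzero entries in each column, or
\item at most two nonzero entries in each row.
\end{enumerate}
\end{definition}

These are the incidence matrices of signed graphs, with half-edges allowed, and their transposes.

An \emph{attracting cycle} is a periodic best-response sequence of non-equilibrium states, for a periodic order containing every player, such that best responses near it are unique and smooth and the derivative of the period map has spectral radius less than one. It attracts an open set of initial states and survives small changes of the rate constants.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}[(a)]
\item $\G$ is tame.
\item There is a constant $C$ such that $|\phi^k|\le C|\phi^0|$ along every best-response sequence of every reaction game with stoichiometry $\G$.
\item There is a norm on the column space of $\G$ in which, for all detailed balanced rate constants of the uncatalysed network $\gamma_r^+\rightleftharpoons\gamma_r^-$, the distance between two positive solutions in the same compatibility class is nonincreasing.
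\end{enumerate}
In that case every regular best-response sequence which stays in a compact subset of $(0,\infty)^n$ converges geometrically to an equilibrium.

If $\G$ has rank $n$, these conditions are also equivalent to each of the following.
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item In every reaction game with stoichiometry $\G$, every regular best-response sequence converges geometrically to $w_\infty$.
\item No reaction game with stoichiometry $\G$ has an attracting cycle.
\end{enumerate}
\end{theorem}

Here $\gamma_r^\pm$ are the positive and negative parts of $\gamma_r$. Rank $n$ means that there are no conservation laws.

\section{Bounded semigroups and signed graphs}\label{sec:class}

In this section $\G$ may have real entries. We call it \emph{bounded} if the $P_{ir}$ generate a bounded semigroup on $W$. Equivalently, they are all nonexpansive in some norm. Scaling and reduction do not change the projections, up to an isomorphism of $W$, and a matrix is bounded exactly when its components are.

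Recall that \emph{pivoting} at $\G_{ir}\ne0$ deletes row $i$ and column $r$ and replaces the other entries by $\G'_{js}=\G_{js}-\G_{jr}\G_{is}/\G_{ir}$.

\begin{lemma}\label{lem:minor}
Let $\G$ be bounded.
\begin{enumerate}[(i)]
\item Its transpose and its submatrices are bounded.
\item If rows $i,j$ and columns $r,s$ meet in four nonzero entries, then $\G_{ir}\G_{js}=\pm\G_{is}\G_{jr}$. If the sign is $+$, then the two rows or the two columns of $\G$ are proportional.
\item Every matrix obtained by pivoting is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The pairing $\langle\G^T\mu,\G v\rangle=\mu^T\G v$ identifies the column space with the dual of $W$. The adjoint of $P_{ir}$ is
\begin{equation}\label{eq:Q}
Q_{ir}x=x-\frac{x_i}{\G_{ir}}\,\gamma_r ,
\end{equation}
which is the corresponding projection for $\G^T$. For a submatrix, restrict to the span of the chosen rows and then forget the other columns.

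(ii) and (iii). The rows after pivoting at $(i,r)$ are $g'_j=P_{ir}g_j$, and they span $W'=\{\phi\in W:\phi_r=0\}$. Write $\G'_{js}=a+b$, with $a=\G_{js}$ and $b=-\G_{jr}\G_{is}/\G_{ir}$. For $\phi\in W'$,
\begin{equation}\label{eq:two}
P_{ir}P_{js}\phi=\phi-\frac{\phi_s}{a}\,g_j'\quad(a\ne0),\qquad
P_{jr}P_{is}\phi=\phi-\frac{\phi_s}{b}\,g_j'\quad(b\ne0).
\end{equation}
If exactly one of $a,b$ is nonzero, the corresponding map is the projection $P'_{js}$ of $\G'$.

Suppose $ab\neq0$ and $a+b\ne0$. The maps \eqref{eq:two} multiply $g_j'$ by $-b/a$ and $-a/b$. Boundedness forces $|a|=|b|$, hence $a=b$. This is the sign $-$ in (ii), and $P'_{js}$ is the mean of the identity and either map. So every $P'_{js}$ is nonexpansive, which proves (iii).

Finally, suppose $a=-b\ne0$, which is the sign $+$. The $m$-th power of the first map is $\phi-m\phi_sg_j'/a$. Hence $g_j'=0$, or $\phi_s$ vanishes on $W'$. These are the two proportionalities in (ii).
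\end{proof}

\begin{theorem}\label{thm:class}
A matrix without zero rows or columns is bounded if and only if it is tame.
\end{theorem}

\begin{proof}
We may assume that $\G$ is connected and reduced. In case (I) every target is $0$ or $\pm\mu_j$. In case (II) the map $P_{ir}$ sets $\phi_r$ to zero and adds $\pm\phi_r$ to at most one other coordinate. Thus the projections are nonexpansive in the respective norms
\begin{equation}\label{eq:norms}
\|\phi\|_{\rm I}=\min\{|\mu|_\infty:\G^T\mu=\phi\},\qquad
\|\phi\|_{\rm II}=\sum_r|\phi_r| .
\end{equation}

Conversely, let $\G$ be bounded. As it is reduced, the sign $+$ in Lemma \ref{lem:minor}(ii) never occurs in $\G$. Call a row or column \emph{branching} if it has at least three nonzero entries.

\smallskip
\noindent\textbf{Step 1.} \emph{A branching row $i$ and a branching column $r$ cannot be adjacent.}
Otherwise choose two further columns $s,t$ meeting $i$ and two further rows $j,k$ meeting $r$. After scaling, the submatrix on these rows and columns, and its pivot at $(i,r)$, are
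\[
\begin{pmatrix}1&1&1\\1&p&q\\1&u&v\end{pmatrix},
\qquad
\begin{pmatrix}p-1&q-1\\u-1&v-1\end{pmatrix}.
\]
Lemma \ref{lem:minor}(ii) for $\G$ shows that $p,q,u,v\in\{0,-1\}$, and that no two of them in the same row or column equal $-1$. The same lemma for the pivoted matrix $\G'$ gives $(1-p)(1-v)=(1-q)(1-u)$. Hence $p=q=u=v=0$. It then shows that rows $j,k$ or columns $s,t$ of $\G'$ are proportional, and so equal. This means $g_j=g_k$ or $\gamma_s=\gamma_t$, contrary to reducedness.

\smallskip
\noindent\textbf{Step 2.} \emph{There cannot be both a branching row and a branching column.}
Otherwise choose such a row $i$ and column $r$ at minimal distance. The inner vertices of a shortest path between them have degree two. Pivoting successively at inner edges deletes these vertices, creates a nonzero entry at $(i,r)$, and changes nothing else.

The new matrix is reduced. Indeed, a new proportionality would involve row $i$ or column $r$. Each of these retains two of its old nonzero entries, so the sign $+$ would have occurred in $\G$. This contradicts Step 1.

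\smallskip
\noindent\textbf{Step 3.} By Step 2, no cycle of the graph has a chord. Given a cycle, consider the modulus of the ratio between the products of entries over its two perfect matchings. Pivoting in the submatrix of the cycle shortens the cycle and preserves this number. For a cycle of length four it equals $1$, by Lemma \ref{lem:minor}(ii). So it equals $1$ for all cycles. Scaling the entries on a spanning tree to $1$ now makes all nonzero entries $\pm1$. By Step 2, we are in case (I) or (II).
\end{proof}

\section{Convergence and cycles}\label{sec:dyn}

\subsection{Tame matrices}
A \emph{round} is a block of consecutive moves containing every player. We give $W$ the maximum of the norms \eqref{eq:norms} over the components.

\begin{lemma}\label{lem:contract}
If $\G$ is tame, any $n+R$ rounds of averaging moves strictly decrease the norm of every $\phi\neq0$.
\end{lemma}

\begin{proof}
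It suffices to treat a connected matrix of the form (I) or (II). Suppose that the norm stays equal to $1$.

(I) Start from a representative with $|\mu|_\infty=1$, and call player $i$ \emph{low} if $|\mu_i|<1$. A player is low after her move if she has a low neighbour or the constant target $0$. Hence two low neighbours stay low forever, as does a low player with the constant target $0$. From them, permanent lowness spreads to a new player in every round.

Suppose that a move in the first round leaves the mover low. Until a neighbour moves, her targets are unchanged and she stays low. So one of the two permanent situations arises by the end of the second round, and all players are low after $n+1$ rounds. This is impossible. Therefore each move in the first round lands at $\pm1$. All targets of the mover then coincide, and her move annihilates all her affinities. Thus $\phi=0$ after one round, again a contradiction.

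(II) A player with two reactions $r,s$ replaces $(a,b)=(\G_{ir}\phi_r,-\G_{is}\phi_s)$ by $(\theta(a+b),(1-\theta)(a+b))$, where $0<\theta<1$. Since the norm is preserved, $ab\ge0$. A player with one reaction $r$ preserves the norm only if $\phi_r=0$. So nonzero affinities keep their signs, and they spread to all reactions within $R-1$ rounds. The next round shows that every player has two reactions and that $\sigma=\operatorname{sign}\phi$ satisfies $\G\sigma=0$. But then $1=\sigma\cdot\phi=\mu\cdot\G\sigma=0$.
\end{proof}

\subsection{Matrices which are not tame}
Call a finite family of free moves \emph{separated} if the states $p^k\in\R^n$ at which they land are pairwise distinct, and the lines $p^k+\R e_{i_k}$ on which they take place are pairwise distinct.

\begin{proposition}\label{prop:real}
Let $\G$ be any stoichiometric matrix. For every separated family of free moves and every $\varepsilon>0$, there is a reaction game with stoichiometry $\G$ in which each of these moves is the unique best response. Near each $p^k$, the best response of $i_k$ is a smooth function of the other coordinates of $\mu$, and its gradient at $p^k$ has norm less than $\varepsilon$.
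\end{proposition}

The proof is given in Appendix \ref{app}. A move which is not free is the unique best response in every game, by Lemma \ref{lem:avg}. It remains to find a suitable closed path.

Call a player a \emph{leaf} if all her reaction vectors are parallel, and \emph{inner} otherwise. The moves of a leaf are linear and never free.

\begin{proposition}\label{prop:loop}
Let $\G$ be connected, of rank $n$, and not tame. Then there is a closed path containing every player in which all moves of inner players are free and form a separated family.
\end{proposition}

\begin{proof}
Parallel columns give the same targets, so we may assume there are none. Since the rows are independent, each reaction contains at most one leaf, and each inner player has a reaction without a leaf. We identify $\mu$ with $\phi$ and use the inner product of $W$. Nonzero real multiples of paths are paths.

The semigroup acts irreducibly on $W$. Indeed, an invariant subspace containing a vector with $\phi_r\ne0$ contains $g_i$ for all $i\sim r$, and hence all rows by connectedness. It is unbounded by Theorem \ref{thm:class}. The vectors with bounded orbit form an invariant subspace, and so do the functionals bounded on a given orbit. Therefore
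\begin{equation}\label{eq:coef}
\sup_A|\langle z,Ay\rangle|=\infty\qquad\text{for all } y,z\ne0 .
\end{equation}
By continuity, $A$ may be restricted to products of averaging moves. Fix a unit vector $u\in W$ orthogonal to $g_2,\dots,g_n$.

\smallskip
\noindent\textbf{Step 1.} \emph{From any $y\ne0$, paths come arbitrarily close to one of $\pm u$.}
The powers of $O_2\cdots O_n$ converge to the orthogonal projection onto $\R u$. So from $y$ we can approach $\langle u,Ay\rangle u$, which is nonzero for some $A$. From $\lambda u$ we can approach $\lambda\langle u,Au\rangle u$.

By \eqref{eq:coef}, some $A$ has $|\langle u,Au\rangle|>1$. It contains a move of player $1$, because the other moves preserve $\langle u,\cdot\rangle$. Changing its weights continuously to those of the $O_i$ makes this modulus less than $1$. The attainable moduli thus cover a neighbourhood of $1$, and their products cover $(0,\infty)$.

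\smallskip
\noindent\textbf{Step 2.} \emph{The set of states reachable from $\R u$ has nonempty interior.}
Call a subspace $Z$ \emph{attained} if a nonempty open subset of it is reachable from $\R u$. If the targets of $j$ do not coincide identically on such a $Z$, then $Z+\R g_j$ is attained. Otherwise her move agrees with $O_j$ on $Z$, and $O_jZ$ is attained.

Some path from $u$ contains a free move, since otherwise all paths from $u$ would be given by orthogonal projections, contrary to \eqref{eq:coef}. Hence some attained subspace contains the row of an inner player. Take such a $Z$ of maximal dimension.

Suppose that $g_i\in Z$ for an inner player $i$, and $g_j\notin Z$ for a neighbour $j$. By maximality, the targets of $j$ coincide on $Z$. Hence $O_jg_i=g_i-cg_j$ is obtained from $g_i$ by annihilating the entries at the reactions of $j$, and $c\neq0$. This vector is nonzero because the rows are independent. So it has both zero and nonzero entries at the reactions of $i$, and the targets of $i$ differ there. Therefore $O_jZ+\R g_i$ is attained. It contains $g_j$, and hence $Z+\R g_j$, which contradicts maximality.

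Any two players are joined by a chain of neighbours whose intermediate members are inner. It follows that $Z=W$.

\smallskip
\noindent\textbf{Step 3.} \emph{Generic paths.}
By Step 2 and scaling, some state $y_0$ reachable from $u$ has coordinates $\mu_1,\dots,\mu_n$ which are linearly independent over $\mathbb Q$. The \emph{variables} of a path from $y_0$ are these coordinates and the values at which inner players land. All targets are rational linear forms in the variables.

An inner player $i$ always has two targets given by different forms. If none of her reactions contains a leaf, this holds because two of them are not parallel. Otherwise, the target of a reaction with a leaf involves the initial value of that leaf or a variable of $i$ herself. The target of a reaction without a leaf involves neither.

So the next move of an inner player is free as long as the variables are independent, and its landing value can be chosen to keep them independent. By induction, every path from $y_0$ can be approximated by such a \emph{generic} path. Likewise, every continuation of a generic path can be approximated by a generic continuation.

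\smallskip
\noindent\textbf{Step 4.} \emph{Closing the path.}
From $y_0$, let each inner player move once, generically, and then let each leaf move. Call the result $y\ne0$. The same landing values are admissible from every state near $y_0$, and they determine the values of the leaves. Thus every state near $y_0$ can be led exactly to $y$.

By Steps 1 and 3, a generic continuation from $y$ comes close to $\eta u$ and then to $\eta y_0$, for some sign $\eta$. From there it can be led to $\eta y$. If $\eta=-1$, append the negative of this path. We obtain a closed path containing every player, in which all inner moves are free.

\smallskip
\noindent\textbf{Step 5.} \emph{Separation.}
If an inner player moves twice with no move of a neighbour in between, delete the first of the two moves. This changes no targets at the remaining moves. Repeat until no such pair is left, and then traverse the path twice. The landing values of the inner moves determine the whole closed path and are subject only to strict inequalities. Perturb them to be independent over $\mathbb Q$.

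Let $k\ne l$ be inner moves. We may assume that the cyclic interval $(k,l]$ covers at least half of the path, so that every player moves in it. The coordinate of $i_k$ then differs at times $k$ and $l$, and $p^k\ne p^l$.

If $i_k=i_l=i$, some neighbour $j$ moves in $(l,k)$, and she also moves in $(k,l)$. If $j$ is inner, her values at times $k$ and $l$ are different variables. If $j$ is a leaf, they involve different variables of $i$. In both cases the two lines differ.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
(a)$\Rightarrow$(b) follows from Lemma \ref{lem:avg} and Theorem \ref{thm:class}. If $\G$ is not tame, then for every $C$ some path multiplies $|\phi|$ by more than $C$. A shortest path with the same endpoints repeats neither a state nor a line. Proposition \ref{prop:real} turns it into a best-response sequence, so (b) fails.

For the uncatalysed network, the derivative of the net rate of reaction $r$ with respect to $w_i$ has the sign of $\G_{ir}$. On the column space we therefore have, with $Q_{ir}$ as in \eqref{eq:Q},
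\[
D_w\xi=\sum_{i}\sum_{r\sim i}k_{ir}(w)\,(I-Q_{ir}),\qquad k_{ir}>0 .
\]
The difference $x$ of two solutions satisfies $\dot x=-\sum\bar k_{ir}(t)(x-Q_{ir}x)$, where $\bar k_{ir}$ is the mean of $k_{ir}$ over the segment joining them. If the $Q_{ir}$ are nonexpansive, then $\|x+h\dot x\|\le\|x\|$ for small $h>0$. This proves (a)$\Rightarrow$(c).

Conversely, (c) makes $\exp(-tD_w\xi(w_\infty))$ nonexpansive. Here $k_{ir}=\kappa_r\G_{ir}^2/w_{\infty,i}$, where $w_\infty$ and the equilibrium fluxes $\kappa_r>0$ are arbitrary. We can keep one $k_{ir}$ equal to $1$ and send all others to zero. Letting $t\to\infty$ afterwards shows that $Q_{ir}$ is nonexpansive. So (a) holds by Theorem \ref{thm:class}.

Let $\G$ be tame. Along a regular best-response sequence in a compact set, the weights are bounded below, by Lemma \ref{lem:avg}. The products of $(n+R)T$ consecutive moves then lie in a compact set of operators of norm less than one, by Lemma \ref{lem:contract}. Hence $\phi^k\to0$ geometrically. So do the increments of $\mu^k$, which are $O(|\phi^k|)$. If $\G$ has rank $n$, compactness follows from (b). Thus (a)$\Rightarrow$(d), and clearly (d)$\Rightarrow$(e).

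Finally, let $\G$ have rank $n$ and not be tame. If it is connected, apply Proposition \ref{prop:real} to the inner moves of the path in Proposition \ref{prop:loop}. This gives a periodic best-response sequence. It avoids the equilibrium, which is fixed by all moves. As $\varepsilon\to0$, the derivative of the period map tends to a product $B$ in which each inner move sets a coordinate to zero and each leaf move sets a coordinate to a combination of inner ones. Since $B^2=0$, the cycle is attracting for small $\varepsilon$.

If there are further components, give them uncatalysed reactions with $\kappa_r=1$, place them at equilibrium, and append one move for each of their players. These best responses are unique and smooth, because $\partial\xi_i/\partial w_i>0$. Their derivatives are the $O_i$, whose product is a strict contraction on those components. So (e) fails. \qed

\begin{remark}
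Multiplying all rate constants by a common factor does not change best responses, and attracting cycles survive small perturbations. Hence \emph{every} detailed balanced network whose matrix has rank $n$ and is not tame acquires an attracting cycle when suitable fast reactions, with the same reaction vectors and equilibrium constants, are added to it.
\end{remark}

\section{Examples}\label{sec:ex}

\textbf{Example 1} (\emph{Tame networks}). A single reaction, such as the first example of \cite{DDTT}, is tame. First order networks are of type (I). The enzyme mechanism $E+S\rightleftharpoons C\rightleftharpoons E+P$ is of type (II).

\medskip
\textbf{Example 2} (\emph{A tree which is not tame}). The network
\[
A+B\rightleftharpoons C,\qquad A\rightleftharpoons D,\qquad A\rightleftharpoons0,\qquad B\rightleftharpoons0
\]
has a reduced matrix of rank $4$ with entries $0,\pm1$, and its graph is a tree. It has both a branching row and a branching column, so catalysis can make it cycle. The same conclusion holds for the third example of \cite{DDTT}. It has rank $3$, and its reaction vectors $(2,-1,0)$ and $(1,-1,0)$ violate Lemma \ref{lem:minor}(ii).

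\medskip
\textbf{Example 3} (\emph{A cycle with conserved mass}). Consider
\[
A+2B\rightleftharpoons3C,\qquad 2A+B\rightleftharpoons 3C .
\]
At $\mu=(1,-1,0)$ we have $\phi=(-1,1)$, and each player lies strictly between her two targets. Let $A,B,C$ in turn raise their coordinates by a small $\delta$, and then in turn lower them again. These six moves are free and separated. Proposition \ref{prop:real} gives a detailed balanced game with this stoichiometry which has an attracting cycle for the order $A,B,C,A,B,C,\dots$

\section{Conclusion and Outlook}\label{sec:out}

In every reaction game the entropy controls gradient play and, by Proposition \ref{prop:CE}, the compactly supported correlated equilibria. It does not control best responses. In the absence of conservation laws, regular best-response sequences converge for all catalysts precisely when each component admits one of the two norms \eqref{eq:norms}.

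Two questions remain. With conservation laws we have characterized the uniform bound (b) but not convergence, because a best response leaves the compatibility class and the state may drift along the set of equilibria. Also, the answer changes if catalysts are forbidden. The network $A\rightleftharpoons B$, $2A\rightleftharpoons B$ is not tame, but its two uncatalysed best-response functions are increasing, so it has no cycle. It would be interesting to classify uncatalysed networks, or those of bounded order.

\appendix
\section{Construction of the catalysts}\label{app}

We prove Proposition \ref{prop:real}, with $w_\infty=(1,\dots,1)$. The prescribed points must be global minimizers, although the coefficients $c_r$ in \eqref{eq:xi} increase in every variable. We achieve this by placing each prescribed coordinate value on its own scale.

\smallskip
\noindent\textbf{Step 1.} \emph{The rates.}
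Let $x_1<\dots<x_m$ be all numbers occurring as coordinates of the $p^k$, and label the points of the grid $\{x_1,\dots,x_m\}^n$ by multi-indices $\mathbf a$. Put $L_k=p^k+\R e_{i_k}$, and let $r_k$ be a reaction giving the smallest target of $i_k$ on $L_k$. For an integer $M>2$ and $J=2M-1$, define
\[
h_0=\tfrac12(e^z+e^{Jz}),\qquad
h_1=(1-\tfrac1M)e^z+\tfrac1Me^{Jz},\qquad
h_2=(1-\tfrac1M)e^{Mz}+\tfrac1Mh_0 .
\]
These functions equal $1$ at $z=0$ and lie between $h_0/M$ and $2h_0$. Moreover $h_0'(0)=h_2'(0)=M$. Let $H_0,H_1,H_2$ be their primitives vanishing at $-\infty$. Since $H_0\ge e^{Mz}/\sqrt J$,
\begin{equation}\label{eq:H}
H_2\le\frac{\sqrt J+1}{M}\,H_0\quad\text{on }\R,\qquad
\lim_{z\to+\infty}\frac{H_1}{H_0}=\frac2M .
\end{equation}

For $j=i_k$ and $r\ne r_k$, set $h^{\mathbf a}_{rj}=h_1$ if $\mathbf a$ is the point $p^k$, and $h^{\mathbf a}_{rj}=h_2$ if $\mathbf a$ lies above $p^k$ on $L_k$. In all other cases set $h^{\mathbf a}_{rj}=h_0$. This is consistent because the lines are distinct. At $\mathbf a=p^k$ choose numbers $\kappa_r^{\mathbf a}>0$ with
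\begin{equation}\label{eq:bal}
\sum_r\kappa^{\mathbf a}_r\,\G_{i_kr}\big(e^{\phi_r(p^k)}-1\big)=0 .
\end{equation}
This is possible because the move is free, so that both signs occur, and it is consistent because the points are distinct. Elsewhere put $\kappa_r^{\mathbf a}=1$. For a large integer $N$ let
\[
N_a=N^{2a},\qquad A_a=\exp(N^{2a-1}),\qquad z_a(s)=N_a(s-x_a),
\]
\[
c_r(\mu)=\sum_{\mathbf a}\kappa_r^{\mathbf a}\prod_{j=1}^nA_{a_j}\,h^{\mathbf a}_{rj}\big(z_{a_j}(\mu_j)\big).
\]
These are positive combinations of exponentials with integer exponents at least $N^2$, so they define a reaction game. We will fix $M$ and then let $N\to\infty$.

\smallskip
\noindent\textbf{Step 2.} \emph{Localization.}
Let $\delta>0$ be at most half of each gap between the $x_a$. For $s$ in a fixed bounded set and large $N$,
\begin{equation}\label{eq:loc}
A_ah_0(z_a(s))\le e^{-N^2}A_b
\qquad\text{if } a<b,\ \text{ or if } a>b\text{ and }s\le x_b+\delta .
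\end{equation}
Indeed, the left side is at most $\exp(CN^{2b-2})$ in the first case, and at most $\exp(N^{2a-1}-\delta N^{2a})$ in the second. Derivatives cost only powers of $N$.

Thus at a grid point $\mathbf a$ we have $c_r/\prod_jA_{a_j}=\kappa_r^{\mathbf a}+O(e^{-N^2})$. The equations $\xi_{i_k}(p^k)=0$ are linear in the numbers $\kappa^{p^k}_{r_k}$. After this normalization, their matrix differs by $O(e^{-N^2})$ from a fixed invertible diagonal matrix. By \eqref{eq:bal}, we can make them hold exactly by changing these numbers by $O(e^{-N^2})$.

\smallskip
\noindent\textbf{Step 3.} \emph{The global minimum.}
Fix $k$, and write $i=i_k$, $p^k_i=x_b$ and $s=\mu_i$. All minimizers on $L_k$ lie in the interval $[\tau_-,\tau_+]$ spanned by the targets, and $x_b$ is in its interior. On $L_k$,
\[
\frac{d\ell_i}{ds}=\sum_rF_r(s)\,c_r,\qquad F_r(s)=e^s\,\G_{ir}(e^{\phi_r}-1).
\]
The $F_r$ are combinations of exponentials independent of $N$, and $F_{r_k}>0$ on $[x_b,\tau_+]$.

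Divide the loss by the product of the $A_{a_j}$, $j\ne i$, belonging to $L_k$. By \eqref{eq:loc} and the comparability of $h_0,h_1,h_2$, grid points off $L_k$ make a relative contribution $O(e^{-N^2})$ to each $c_r$, uniformly on $L_k$. Index the data at grid points on $L_k$ by $a=a_i$. Integrating the exponentials from $-\infty$ gives, uniformly on $[\tau_-,\tau_+]$,
\[
\ell_i=\sum_a\frac{A_a}{N_a}\,B_a,\qquad
B_a=\sum_r\kappa_r^aF_r(s)H^a_{ri}(z_a)+O(N^{-1})\,h_0(z_a),
\]
where $H^a_{ri}$ is the primitive of $h^a_{ri}$.

By \eqref{eq:H}, we can fix $M$ and then $Z>0$, for all $k$ at once, so that the reaction $r_k$ dominates in the following sense. For large $N$ and $s\in[x_b,\tau_+]$, we have $B_a\ge0$ for all $a>b$, and $B_b\ge0$ when $z_b\ge Z$. Together with \eqref{eq:loc}, this shows that
\[
\frac{N_b}{A_b}\,\ell_i\ge-o(1)\quad(z_b\ge Z),\qquad
\frac{N_b}{A_b}\,\ell_i=G(z_b)+o(1)\quad(z_b\le Z),
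\]
uniformly on $[\tau_-,\tau_+]$, where $G=\sum_r\kappa^b_rF_r(x_b)H^b_{ri}$ is formed with the original coefficients. For the second estimate we used $|F_r(s)-F_r(x_b)|\le C|z_b|/N_b$ and the boundedness of $|z|h_0(z)$ for $z\le Z$.

By \eqref{eq:bal},
\[
G'=\kappa^b_{r_k}F_{r_k}(x_b)\,(h_0-h_1)=c\,(e^{Jz}-e^z),\qquad c>0 .
\]
As $G(-\infty)=0$, the function $G$ has a negative global minimum, attained only at $0$, and $G''(0)>0$. Hence all minimizers of $\ell_i$ have $z_b=o(1)$. On $|z_b|\le1$ the convergence to $G$ holds in $C^2$, by the formula for $d\ell_i/ds$ and \eqref{eq:loc}. The minimizer is therefore unique and nondegenerate, and by Step 2 it is $s=x_b$. On nearby lines the minimizers stay in a compact interval, so the best response remains unique and is smooth.

\smallskip
\noindent\textbf{Step 4.} \emph{The gradient.}
At $p^k=\mathbf a$, divide $\xi_i$ and the $c_r$ by $\prod_jA_{a_j}$. Step 3 gives $\partial\xi_i/\partial\mu_i\ge c'N^2$ with $c'>0$. For $j\ne i$ each $h^{\mathbf a}_{rj}$ is $h_0$ or $h_2$, because the points $p^k$ are distinct. Both have slope $M$ at $0$, so $\partial c_r/\partial\mu_j=MN_{a_j}c_r+o(1)$. Since $\xi_i(p^k)=0$,
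\[
\frac{\partial\xi_i}{\partial\mu_j}=MN_{a_j}\,\xi_i+O(1)=O(1).
\]
By the implicit function theorem, the best response has gradient $O(N^{-2})$. \qed

\end{document}
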